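\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ud}{\mathrm{d}}

\begin{document}

\title{A Short Proof of the Circulant Approximation Theorem for Toeplitz Matrices with Continuous Generating Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum algorithm of Wan et al.\ for Toeplitz systems rests on a convergence theorem: if the Toeplitz matrices $T_n$ are generated by a strictly positive continuous periodic function, and $C_n$ are the associated circulant matrices, then $\|T_n-C_n\|_F/\|T_n\|_F\to0$. In this paper we prove that theorem, under the same hypotheses, from uniform continuity, one geometric sum and Bessel's inequality. The proof uses no approximation theorem and no intermediate matrix. It also shows that the algorithm is asymptotically correct on average over the right-hand side. An example shows that this conclusion does not extend to every right-hand side.
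\end{abstract}

\maketitle

\section{Introduction}

Since the work of Harrow, Hassidim and Lloyd \cite{hhl}, linear systems have been a central subject in quantum computing. Toeplitz systems, which are common in signal processing and time series analysis \cite{gray}, are a natural target, because a Toeplitz matrix can be dense and yet be described by a single function $f$. In 2016, Wan et al.\ \cite{wan} proposed to replace the Toeplitz matrix $T_n(f)$ by a circulant matrix $C_n(f)$, which can be inverted with the quantum Fourier transform. Their main theorem \cite[Theorem 2]{wan} says that the relative Frobenius error of this replacement tends to zero when $f$ is periodic, continuous and strictly positive.

Approximations of this kind go back to Grenander and Szeg\H{o} \cite{gs}. Gray's review \cite{gray} treats functions with absolutely summable Fourier coefficients, and Guti\'errez-Guti\'errez and Crespo \cite{gc} treat all continuous functions, including matrix-valued ones. Other choices of circulant were studied by Pearl \cite{pearl}, Chan \cite{chan}, and Zhu and Wakin \cite{zhu}, and Serra-Capizzano \cite{serra} developed a Korovkin-type theory for general matrix algebras. The theorem itself is therefore known. However, the proofs of it that we know all pass through a trigonometric polynomial close to $f$. They compare $T_n(f)$ with the circulant of that polynomial, and then need an approximation theorem to return to $C_n(f)$.

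Here we compare $T_n(f)$ and $C_n(f)$ directly, by applying both to an eigenvector of $C_n(f)$. The entries of the difference are Fourier coefficients of one explicit function, and a geometric sum shows that this function has small norm. The complete proof is Appendix~\ref{app:main}. Its ingredients are classical and are credited in Sec.~\ref{sec:disc}. Our contribution is the short route that they provide when combined.

Sec.~\ref{sec:review} fixes the notation and Sec.~\ref{sec:theorem} states the theorem. Its consequences for the quantum algorithm are examined in Sec.~\ref{sec:error}, and two special cases in Sec.~\ref{sec:special}. Sec.~\ref{sec:disc} compares the proof with earlier ones, and Sec.~\ref{sec:concl} concludes.

\section{A review of Toeplitz and circulant matrices}\label{sec:review}

Let $f$ be a continuous $2\pi$-periodic function, with Fourier coefficients
\begin{equation*}
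t_k=\frac1{2\pi}\int_0^{2\pi}f(\lambda)e^{-ik\lambda}\,\ud\lambda .
\end{equation*}
Put $\theta_m=2\pi m/n$. The Toeplitz matrix generated by $f$ and its associated circulant matrix have the entries
\begin{equation}\label{eq:def}
\begin{aligned}
{}[T_n(f)]_{j,k}&=t_{j-k},\\
[C_n(f)]_{j,k}&=\frac1n\sum_{m=0}^{n-1}f(\theta_m)e^{i(k-j)\theta_m},
\end{aligned}
\end{equation}
where $0\le j,k<n$. These are the matrices of \cite[Eqs.~(1) and (8)]{wan}.

For real $\theta$, define the Fourier vector
\begin{equation*}
u_\theta=\frac1{\sqrt n}\big(1,e^{-i\theta},\dots,e^{-i(n-1)\theta}\big)^T .
\end{equation*}
The vectors $u_{\theta_0},\dots,u_{\theta_{n-1}}$ are the columns of the unitary Fourier matrix, so they form an orthonormal basis. Definition (\ref{eq:def}) reads $C_n(f)=\sum_m f(\theta_m)u_{\theta_m}u_{\theta_m}^\dagger$, that is,
\begin{equation}\label{eq:eig}
C_n(f)u_{\theta_m}=f(\theta_m)u_{\theta_m}.
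\end{equation}

We write $\|x\|$ for the Euclidean norm of a vector. The Frobenius norm of a matrix satisfies $\|A\|_F^2=\sum_m\|Av_m\|^2$ for every orthonormal basis $\{v_m\}$. For functions we use the norm given by $\|g\|_2^2=\frac1{2\pi}\int_0^{2\pi}|g|^2\,\ud\lambda$, for which the exponentials $e^{ik\lambda}$ are orthonormal. Bessel's inequality says that the vector formed by the Fourier coefficients of $g$ with indices $0,\dots,n-1$ has norm at most $\|g\|_2$. It expresses the fact that an orthogonal projection does not increase length.

\section{Convergence theorem}\label{sec:theorem}

By (\ref{eq:eig}), the Fourier basis consists of exact eigenvectors of $C_n(f)$. We measure how far the Fourier vectors are from being eigenvectors of $T_n(f)$ by
\begin{equation*}
\delta_n=\sup_\theta\|T_n(f)u_\theta-f(\theta)u_\theta\| .
\end{equation*}

\begin{theorem}\label{thm:main}
Let $f$ be a continuous $2\pi$-periodic function, real or complex. Then, as $n\to\infty$,
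\begin{equation}\label{eq:abs}
\frac{\|T_n(f)-C_n(f)\|_F}{\sqrt n}\le\delta_n\longrightarrow0 .
\end{equation}
If $f$ is also strictly positive, then
\begin{equation}\label{eq:rel}
\frac{\|T_n(f)-C_n(f)\|_F}{\|T_n(f)\|_F}\le\frac{\delta_n}{t_0}\longrightarrow0 .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

The limit in (\ref{eq:rel}) is exactly Theorem 2 of \cite{wan}. The reason for it is as follows. With $z=e^{i(\lambda-\theta)}$, the residual $T_n(f)u_\theta-f(\theta)u_\theta$ consists of Fourier coefficients of
\begin{equation*}
\big(f(\lambda)-f(\theta)\big)\,\frac{1+z+\dots+z^{n-1}}{\sqrt n}.
\end{equation*}
Up to an arbitrarily small error, the first factor is bounded by a multiple of $|z-1|$. Multiplication by $z-1$ collapses the sum to two terms, and only the small factor $1/\sqrt n$ is left.

\section{Error analysis}\label{sec:error}

In this section $f$ is strictly positive, with extreme values $f_{\min}$ and $f_{\max}$, and $\mu=f_{\max}/f_{\min}$. Since
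\begin{equation*}
x^\dagger T_n(f)x=\frac1{2\pi}\int_0^{2\pi}f(\lambda)\Big|\sum_{k=0}^{n-1}x_ke^{ik\lambda}\Big|^2\ud\lambda ,
\end{equation*}
the matrix $T_n(f)$ is Hermitian with eigenvalues in $[f_{\min},f_{\max}]$. By (\ref{eq:eig}), so is $C_n(f)$. For a unit vector $b$, the desired state and the state that the algorithm of \cite{wan} is designed to prepare are, respectively,
\begin{equation*}
|x\rangle=\frac{T_n(f)^{-1}b}{\|T_n(f)^{-1}b\|},\qquad
|x^*\rangle=\frac{C_n(f)^{-1}b}{\|C_n(f)^{-1}b\|}.
\end{equation*}
Let $\Delta_n(b)=\|\,|x^*\rangle-|x\rangle\|$.

\begin{corollary}\label{cor:state}
Let $f$ be continuous, $2\pi$-periodic and strictly positive, and put $\gamma_n=2\mu\delta_n/f_{\min}$, so that $\gamma_n\to0$.

(1) If the unit vector $b$ is a linear combination of at most $s$ of the vectors $u_{\theta_m}$, then $\Delta_n(b)\le\sqrt s\,\gamma_n$.

(2) If $b$ is a random unit vector with $\mathbb E\,bb^\dagger=I/n$, then $\mathbb E\,\Delta_n(b)^2\le\gamma_n^2$.
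\end{corollary}

The proof is given in Appendix~\ref{app:state}. Part (2) applies when $b$ is uniform on the unit sphere or on any orthonormal basis.

In \cite[Eqs.~(11) and (12)]{wan}, the convergence $\Delta_n(b)\to0$ is inferred from (\ref{eq:rel}) with no restriction on $b$. That inference needs a small error in the spectral norm, which (\ref{eq:rel}) does not supply, and its conclusion is false. Take
\begin{equation}\label{eq:example}
f(\lambda)=\frac3{5-4\cos\lambda},\qquad t_k=2^{-|k|},
\end{equation}
for which $\mu=9$, and let $b=(1,0,\dots,0)^T$. For $n\ge3$,
\begin{equation*}
\begin{aligned}
T_n(f)^{-1}b&=\tfrac13(4,-2,0,\dots,0)^T,\\
C_n(f)^{-1}b&=\tfrac13(5,-2,0,\dots,0,-2)^T .
\end{aligned}
\end{equation*}
The first formula holds because $4t_0-2t_{-1}=3$ and $4t_j-2t_{j-1}=0$ for $j\ge1$. The second follows from $C_n(f)^{-1}=C_n(1/f)$. Hence
\begin{equation*}
|\langle x|x^*\rangle|^2=\frac{24^2}{20\cdot33}=\frac{48}{55}
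\end{equation*}
for every $n\ge3$. Some condition on $b$ is thus necessary. For vectors $b$ supported near the middle of the index range, positive results are given in \cite{sun,bgr}.

\section{Special cases}\label{sec:special}

Suppose first that $f$ is strictly positive and Lipschitz, say $|f(\lambda)-f(\theta)|\le K|e^{i\lambda}-e^{i\theta}|$. Then (\ref{eq:modulus}) holds with $\epsilon=0$, and (\ref{eq:residual}) and (\ref{eq:rel}) give
\begin{equation*}
\frac{\|T_n(f)-C_n(f)\|_F}{\|T_n(f)\|_F}\le\frac{2K}{t_0\sqrt n}.
\end{equation*}
The order $1/\sqrt n$ cannot be improved. For $f=3+2\cos\lambda$ and $n\ge3$, the two matrices differ by $1$ in two corner entries and agree elsewhere, so the ratio equals $\sqrt{2/(11n-2)}$.

Suppose next that we are given only the entries $t_k$, that $\sum_k|t_k|<\infty$, and that $f=\sum_kt_ke^{ik\lambda}$ is strictly positive. In this situation \cite{wan} uses the circulant of the partial sum $\hat f_n=\sum_{|k|<n}t_ke^{ik\lambda}$. By (\ref{eq:eig}), the matrix $C_n(f)-C_n(\hat f_n)$ multiplies each $u_{\theta_m}$ by a number of modulus at most $\sum_{|k|\ge n}|t_k|$. Therefore
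\begin{equation*}
\frac{\|T_n(f)-C_n(\hat f_n)\|_F}{\|T_n(f)\|_F}\le\frac1{t_0}\Big(\delta_n+\sum_{|k|\ge n}|t_k|\Big)\longrightarrow0 ,
\end{equation*}
and this variant of the theorem follows as well.

\section{Discussion}\label{sec:disc}

The argument in \cite[Appendix A]{wan} passes through $C_n(\hat f_n)$ for every continuous $f$. It uses Parseval's identity, computes the entries of $C_n(\hat f_n)-T_n(f)$, and splits the resulting sum into two ranges. It also has a gap: in Eq.~(A5) of that paper, the sum $\sum_m|(f-\hat f_n)(\theta_m)|^2$ is bounded by $\int_0^{2\pi}|f-\hat f_n|^2\,\ud\lambda$. For the function (\ref{eq:example}) we have $(f-\hat f_n)(\theta_m)=2^{-n}(f(\theta_m)+1)$. The sum then exceeds $n4^{-n}$, while the integral equals $(16\pi/3)4^{-n}$, so this bound fails for all $n\ge17$. Our proof never samples a partial Fourier sum, and the issue does not arise.

The simplest complete earlier proof that we know is the density argument, in the style of \cite{gray,gc}. It has three parts:

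(i) the theorem of Weierstrass or Fej\'er, which provides a trigonometric polynomial $q$ uniformly close to $f$;

(ii) norm bounds for $T_n(f-q)$ and $C_n(f-q)$;

(iii) a computation of the entries of $C_n(q)$, which shows that it differs from the band matrix $T_n(q)$ only in two corners of fixed size.

Alternatively, one can compare the entries of $T_n(f)$ with those of the optimal circulant \cite{pearl,chan,zhu}. The eigenvalues of that circulant are samples of a Fej\'er mean of $f$, so Fej\'er's theorem is again needed to reach $C_n(f)$.

In Appendix~\ref{app:main}, the single estimate (\ref{eq:residual}) takes the place of all three parts. In particular, the approximation theorem is no longer an input. It is even a consequence, because
\begin{equation*}
u_\theta^\dagger T_n(f)u_\theta=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)t_ke^{ik\theta}
\end{equation*}
is the Fej\'er mean, and by the Cauchy--Schwarz inequality it lies within $\delta_n$ of $f(\theta)$. The whole theorem thus costs about as much as a proof of part (i) alone.

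The ideas that we combine have the following sources. Truncated exponentials are familiar approximate eigenvectors of Toeplitz matrices; see, for example, Reichel and Trefethen \cite{rt}. Inequality (\ref{eq:modulus}) is a first-power form of the standard device in the proof of Korovkin's theorem \cite{korovkin}. Serra-Capizzano \cite{serra} brought that theorem to Toeplitz approximation by applying it to quadratic forms such as $u_\theta^\dagger T_n(f)u_\theta$, whereas we apply the device to the entire residual. Closest in method is the recent work of Fasino, Furch\`i, Loi and Serra-Capizzano \cite[proof of Theorem 3.7]{fasino}. They regard $\|(f-c)p\|_2$, where $p$ is the polynomial of a basis vector and $c$ is its Rayleigh quotient, as a continuous version of the residual, and they relate it to the Frobenius error through Parseval's identity. Their aim is a lower bound on the error for Cauchy-like bases. We use the same kind of quantity to obtain an upper bound for the Fourier basis.

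\section{Conclusion}\label{sec:concl}

For a continuous periodic generating function, the Fourier vectors are approximate eigenvectors of $T_n(f)$, uniformly in the frequency. A geometric sum proves this, and summing over the Fourier basis gives the convergence theorem of \cite{wan} in full. When the function is also strictly positive, the same estimate justifies the circulant replacement for right-hand sides with a bounded number of Fourier components, and in mean square for isotropic random ones. The replacement is not valid for all right-hand sides.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\epsilon>0$. There is a constant $K$ such that
\begin{equation}\label{eq:modulus}
|f(\lambda)-f(\theta)|\le\epsilon+K|e^{i(\lambda-\theta)}-1|
\end{equation}
for all $\lambda$ and $\theta$. Indeed, by uniform continuity on the circle there is an $\eta>0$ such that the left side is at most $\epsilon$ whenever $|e^{i(\lambda-\theta)}-1|\le\eta$, and $K=2\max|f|/\eta$ covers all other pairs.

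Fix $n$ and $\theta$, and put
\begin{equation*}
p(\lambda)=\frac1{\sqrt n}\sum_{k=0}^{n-1}e^{ik(\lambda-\theta)},\qquad g=\big(f-f(\theta)\big)p .
\end{equation*}
For $0\le j<n$, the $j$th Fourier coefficient of $g$ is
\begin{equation*}
\frac1{\sqrt n}\sum_{k=0}^{n-1}t_{j-k}e^{-ik\theta}-f(\theta)\frac{e^{-ij\theta}}{\sqrt n},
\end{equation*}
which is the $j$th entry of $T_n(f)u_\theta-f(\theta)u_\theta$. Multiplying (\ref{eq:modulus}) by $|p|$ and summing the geometric series, we get
\begin{equation*}
|g|\le\epsilon|p|+\frac{K|e^{in(\lambda-\theta)}-1|}{\sqrt n}\le\epsilon|p|+\frac{2K}{\sqrt n}.
\end{equation*}
Since $\|p\|_2=1$, Bessel's inequality yields
\begin{equation}\label{eq:residual}
\|T_n(f)u_\theta-f(\theta)u_\theta\|\le\|g\|_2\le\epsilon+\frac{2K}{\sqrt n}.
\end{equation}
Here $\epsilon$ is arbitrary and $K$ depends on neither $n$ nor $\theta$. Hence $\delta_n\to0$.

Summing over the Fourier basis and using (\ref{eq:eig}),
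\begin{equation*}
\begin{aligned}
\|T_n(f)-C_n(f)\|_F^2&=\sum_{m=0}^{n-1}\|T_n(f)u_{\theta_m}-f(\theta_m)u_{\theta_m}\|^2\\
&\le n\delta_n^2 ,
\end{aligned}
\end{equation*}
which proves (\ref{eq:abs}). If $f$ is strictly positive, the diagonal entries of $T_n(f)$ equal $t_0>0$. Thus $\|T_n(f)\|_F\ge\sqrt n\,t_0$, and (\ref{eq:rel}) follows. \qed

\section{Proof of Corollary \ref{cor:state}}\label{app:state}

Write $T=T_n(f)$, $C=C_n(f)$ and $D=C^{-1}-T^{-1}$. By (\ref{eq:eig}),
\begin{equation*}
Du_{\theta_m}=\frac{T^{-1}\big(Tu_{\theta_m}-f(\theta_m)u_{\theta_m}\big)}{f(\theta_m)},
\end{equation*}
so $\|Du_{\theta_m}\|\le\delta_n/f_{\min}^2$ for every $m$.

For nonzero vectors $v$ and $w$, inserting $w/\|v\|$ and using the triangle inequality gives
\begin{equation*}
\Big\|\frac w{\|w\|}-\frac v{\|v\|}\Big\|\le\frac{2\|w-v\|}{\|v\|}.
\end{equation*}
Take $v=T^{-1}b$ and $w=C^{-1}b$. Since $\|v\|\ge1/f_{\max}$,
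\begin{equation}\label{eq:normalize}
\Delta_n(b)\le2f_{\max}\|Db\| .
\end{equation}

In case (1), we have $b=\sum_m\beta_mu_{\theta_m}$ with $\sum_m|\beta_m|\le\sqrt s$, so $\|Db\|\le\sqrt s\,\delta_n/f_{\min}^2$. In case (2),
\begin{equation*}
\mathbb E\|Db\|^2=\frac{\|D\|_F^2}n\le\frac{\delta_n^2}{f_{\min}^4}.
\end{equation*}
Substituting these bounds into (\ref{eq:normalize}) proves both statements. \qed

\end{document}
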